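\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Cf}{\mathcal C}
\newcommand{\act}{\mathit{active}}
\newcommand{\ld}{\mathit{load}}
\newcommand{\unld}{\mathit{unload}}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Stat}{\mathsf{Stat}}
\newcommand{\Dyn}{\mathsf{Dyn}}
\newcommand{\New}{\mathsf{New}}

\title{Executions of Reconfigurable Action Theories:\\
A Direct Proof of the Correspondence with Causal Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
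In a Reconfigurable Action Theory (RAT), actions may load and unload parts
of the action description. Ji proved that the executions of a finite ground
RAT system, from an admissible configuration and along a given action
sequence, are represented exactly by the explanations of one causal theory.
We give a simpler proof, for the same translation and arbitrary
initializers. A sequence of configurations has only one possible encoding,
and evaluating the reduct at that encoding proves both directions at once.
The proof uses no induction and makes no choice of initial assignments.
It also shows that the correspondence is a bijection. For initializers given
by formulas, the argument yields a polynomial-size translation and a short
proof of Ji's complexity theorem, with the bound in bounded reachability
written in unary.
\end{abstract}

\section{Introduction}

An action description defines a transition system. To search that system
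with a logical reasoner, one copies the vocabulary at each time point and
writes a theory whose models are the paths of a given
length~\cite{mt97,gllmt04}. The method is justified by a theorem that matches
models with paths.

Ji~\cite{ji} introduced Reconfigurable Action Theories (RAT) to describe
agent harnesses whose tools and policies change at run time. Here the
vocabulary and the laws vary along a path. The matching theorem for
RAT~\cite[Theorem~5]{ji} says that an ordinary causal theory nevertheless
represents the bounded executions. The planning and Answer Set Programming
encodings of that paper rest on it.

Initialization is what complicates the proof. Consider Ji's connector
module, which may be either connected or disconnected just after it is
loaded. The translation records the outcome in auxiliary \emph{selector}
atoms, one for each admissible source configuration and each outcome. Ji's
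proof recovers an execution from an explanation by induction on time,
carrying admissibility forward so that the next selectors exist. A second
argument builds an explanation from an execution by choosing an outcome at
each load.

However, the next state already shows whether the connector is connected.
In general, every auxiliary atom is a function of the configurations and
the actions. So there is only one interpretation to test, and the test turns
out to be the list of conditions that define an execution. Admissibility can
be read off at each time separately.

This paper contains the following results, all for finite ground systems.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \emph{The correspondence theorem.} We prove Ji's theorem by one
reduct computation, and show that each execution has exactly one explanation
(Theorem~\ref{thm:main}). Initializers may depend on the state and may offer
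any number of assignments, including none. Static laws may be cyclic.
\item \emph{Consequences for initializers given by formulas.} The selectors
can be removed, which makes the translation polynomial in size
(Corollary~\ref{cor:small}). We also reprove the complexity
classification~\cite[Theorem~4]{ji}, using one family of systems for all
lower bounds (Theorem~\ref{thm:complexity}). Its
$\mathsf{NP}$ bound for bounded reachability is for a unary step bound.
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:rat} recall causal theories and RAT.
Section~\ref{sec:main} states the translation and proves the correspondence.
Section~\ref{sec:formula} gives the consequences, and
Sections~\ref{sec:related} and~\ref{sec:discussion} discuss earlier work and
scope. We take definitions from~\cite{ji}, but assume none of its results.

\section{Preliminaries}
\label{sec:prelim}

An \emph{interpretation} of a finite set of atoms is identified with the set
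of literals it makes true. We write $I|_V$ for its restriction to the atoms
in $V$. A \emph{causal theory} $T$ is a finite set of rules $F\Leftarrow G$,
with propositional head $F$ and body $G$. Its \emph{reduct} at $I$ is
\[
  T^I=\{F\mid (F\Leftarrow G)\in T,\ I\models G\}.
\]
We call $I$ an \emph{explanation} of $T$ if it is the only model of
$T^I$~\cite{mt97}. In this paper every head is a literal or $\bot$, so the
following standard test applies~\cite[Section~3.3]{gllt}.

\begin{lemma}
\label{lem:test}
If every head of $T$ is a literal or $\bot$, then $I$ is an explanation of
$T$ iff $T^I=I$.
\end{lemma}
\begin{proof}
We have $I\models T^I$ iff $T^I\subseteq I$. The set $I$ has one model,
whereas a proper subset leaves an atom free and has at least two.
\end{proof}

\section{RAT transition semantics}
\label{sec:rat}

\subsection{Systems, configurations, and transitions}

The definitions here are those of~\cite[Sections~3--4]{ji}. A finite ground
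\emph{RAT system} $\mathcal R$ consists of a \emph{core} and finitely many
\emph{modules}, together called its \emph{fragments}. Each fragment declares
finitely many \emph{basic fluents}, \emph{defined fluents}, and
\emph{actions}. A symbol declared by several fragments has the same kind in
each. A fragment also has finitely many laws over its own symbols:
\[
\begin{array}{ll}
\mathsf{caused}\ \eta\ \mathsf{if}\ \psi
  &\text{(\emph{static}; $\eta$ is a fluent literal or $\bot$)},\\
\mathsf{caused}\ \ell\ \mathsf{if}\ \psi\ \mathsf{after}\ a\land\varphi
  &\text{(\emph{dynamic}; $\ell$ is a literal on a basic fluent)},\\
\mathsf{nonexecutable}\ a\ \mathsf{if}\ \varphi
  &\text{(\emph{nonexecutability})}.
\end{array}
\]
Here $a$ is an action and $\varphi,\psi$ are formulas over fluents. We always
use these letters for the parts of a law.

For every module $M$, the core declares actions $\ld(M)$ and $\unld(M)$, and
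these actions are all distinct. Let $P_M$ be the set of basic fluents declared
by $M$ and not by the core. The sets $P_M$ are required to be pairwise
disjoint. Each module has an \emph{initializer} $\Init_M$, an arbitrary
function from consistent sets of fluent literals to sets of interpretations
of $P_M$.

For a set $K$ of modules, the \emph{laws of $K$} are those of the core and
of the members of $K$. The symbols these fragments declare are \emph{present}
under $K$. A \emph{configuration} is a pair $\Cf=\langle K,s\rangle$, where
$s$ interprets the fluents present under $K$. Write $s^b$ and $s^d$ for the
basic and defined literals of $s$. The configuration is (causally)
\emph{admissible} if $s$ is an explanation of the theory with rules
$\ell\Leftarrow\top$ for $\ell\in s^b$ and $\eta\Leftarrow\psi$ for the static
laws of $K$.

An action $a$ is \emph{enabled} at $\Cf$ if it is present, no
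nonexecutability law of $K$ for $a$ has $s\models\varphi$, and $a$ neither
loads a member of $K$ nor unloads a nonmember. The set $\Next_K(a)$ is
$K\cup\{M\}$ if $a=\ld(M)$, is $K\setminus\{M\}$ if $a=\unld(M)$, and is $K$
otherwise.

\begin{definition}[Transition]
\label{def:transition}
Let $\Cf=\langle K,s\rangle$ and $\Cf'=\langle K',s'\rangle$. We write
$\Cf\xrightarrow{a}\Cf'$ if both are admissible, $a$ is enabled at $\Cf$,
$K'=\Next_K(a)$, and, for some $Y$, the state $s'$ is an explanation of the
theory with rules
\begin{enumerate}[leftmargin=*,label=(\roman*),nosep]
\item $\eta\Leftarrow\psi$, for each static law of $K'$;
\item $\ell\Leftarrow\psi$, for each dynamic law of $K$ for $a$ such that
$s\models\varphi$ and all fluents written in $\ell$ and $\psi$ are present
under $K'$;
\item $\ell\Leftarrow\ell$, for each $\ell\in s^b$ whose fluent is present
under $K'$;
\item $\ell\Leftarrow\top$, for each $\ell\in Y$.
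\end{enumerate}
Here $Y$ must belong to $\Init_M(s)$ if $a=\ld(M)$, and must be empty if $a$
loads no module. An \emph{execution} is a sequence of admissible
configurations joined by transitions.
\end{definition}

\subsection{A transition as one equation}

We first remove the quantifier over $Y$. For any configurations
$\Cf=\langle K,s\rangle$, $\Cf'=\langle K',s'\rangle$ and any action $a$, put
\begin{align*}
\Stat(\Cf)&=\{\eta\mid \mathsf{caused}\ \eta\ \mathsf{if}\ \psi
   \text{ is a law of $K$ and } s\models\psi\},\\
\Dyn(\Cf,a,\Cf')&=\{\ell\mid \ell\Leftarrow\psi
   \text{ is a rule in (ii) and } s'\models\psi\}\cup(s^b\cap s'),\\
\New(\Cf,a,\Cf')&=
\begin{cases}
\emptyset,&\text{if $a$ loads no module},\\
s'|_{P_M},&\text{if $a=\ld(M)$ and $s'|_{P_M}\in\Init_M(s)$},\\
\{\bot\},&\text{otherwise}.
\end{cases}
\end{align*}

\begin{lemma}
\label{lem:step}
A configuration $\Cf$ is admissible iff $s^d\subseteq\Stat(\Cf)\subseteq s$.
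For admissible $\Cf$ and $\Cf'$, we have $\Cf\xrightarrow{a}\Cf'$ iff $a$ is
enabled at $\Cf$, $K'=\Next_K(a)$, and
\begin{equation}
\label{eq:step}
\Stat(\Cf')\cup\Dyn(\Cf,a,\Cf')\cup\New(\Cf,a,\Cf')=s'.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test}, admissibility means $s^b\cup\Stat(\Cf)=s$, and the
last condition of Definition~\ref{def:transition} means
$\Stat(\Cf')\cup\Dyn(\Cf,a,\Cf')\cup Y=s'$. When $a=\ld(M)$, the only
interpretation $Y$ of $P_M$ that can satisfy this is $s'|_{P_M}$.
\end{proof}

\section{From RAT to causal theories}
\label{sec:main}

Fix a finite ground RAT system $\mathcal R$, an admissible configuration
$\Cf_0=\langle K_0,s_0\rangle$, and a sequence
$\alpha=\langle a_0,\dots,a_{h-1}\rangle$ of $h\geq0$ actions declared in
$\mathcal R$.

\subsection{The translation}

Take an \emph{activation atom} $\act_M$ for each module, and read
$\act_{\mathsf{core}}$ as $\top$. For a fluent or action $x$, let $\vis(x)$ be
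$\top$ if the core declares $x$. Otherwise let it be the disjunction of
$\act_M$ over the modules that declare $x$. For a formula $\psi$, let
$\vis(\psi)$ be the conjunction of $\vis(f)$ over the fluents $f$ written in
$\psi$.

The translation has a copy $p^t$ of each fluent and activation atom for
$0\leq t\leq h$, and of each action for $0\leq t<h$. For a formula $F$, we
write $F^t$ for its copy at time $t$. A \emph{loading context} is a pair
$(\Cf,M)$ with $\Cf=\langle K,s\rangle$ admissible and $M\notin K$. For each
context and each $t<h$, there is a \emph{selector atom} $q^t_{\Cf,M,Y}$ for
every $Y\in\Init_M(s)$, and we put
\[
e^t_{\Cf,M}=\Bigl(\ld(M)\land\bigwedge_{N\in K}\act_N\land
  \bigwedge_{N\notin K}\neg\act_N\land\bigwedge_{\ell\in s}\ell\Bigr)^t ,
\]
where $N$ ranges over modules.

\begin{definition}[{Ji's translation~\cite[Definition~6]{ji}}]
\label{def:gamma}
The theory $\Gamma=\Gamma_h(\mathcal R,\Cf_0,\alpha)$ has the rules below.
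The time range is $0\leq t\leq h$ in (c) and (f2), and $0\leq t<h$ elsewhere.
The letter $M$ ranges over modules. Rules (c), (d1), and (d2) are taken for
each static, dynamic, and nonexecutability law, respectively, of each
fragment $X$.
\begin{gather*}
\act_M^0\Leftarrow\top\quad(M\in K_0),\qquad
\neg\act_M^0\Leftarrow\top\quad(M\notin K_0),\tag{a1}\\
\ell^0\Leftarrow\top\quad(\ell\in s_0^b),\qquad
\bot\Leftarrow\neg\ell^0\quad(\ell\in s_0^d),\tag{a2}\\
a^t\Leftarrow\top\quad(a=a_t),\qquad
\neg a^t\Leftarrow\top\quad(a\neq a_t),\tag{b}\\
\eta^t\Leftarrow(\act_X\land\psi)^t,\tag{c}\\
\ell^{t+1}\Leftarrow(\act_X\land a\land\varphi)^t\land
  (\psi\land\vis(\psi)\land\vis(\ell))^{t+1},\tag{d1}\\
\bot\Leftarrow(\act_X\land a\land\varphi)^t,\tag{d2}\\
\act_M^{t+1}\Leftarrow\ld(M)^t,\qquad
\neg\act_M^{t+1}\Leftarrow\unld(M)^t,\tag{e1}\\
\begin{aligned}
\act_M^{t+1}&\Leftarrow\act_M^t\land\act_M^{t+1}\land\neg\unld(M)^t,\\
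\neg\act_M^{t+1}&\Leftarrow\neg\act_M^t\land\neg\act_M^{t+1}\land\neg\ld(M)^t,
\end{aligned}\tag{e2}\\
\begin{gathered}
\bot\Leftarrow(\ld(M)\land\act_M)^t,\qquad
\bot\Leftarrow(\unld(M)\land\neg\act_M)^t,\\
\bot\Leftarrow(a\land\neg\vis(a))^t\quad(a\text{ any action}),
\end{gathered}\tag{e3}\\
\ell^{t+1}\Leftarrow(\ell\land\vis(\ell))^t\land(\ell\land\vis(\ell))^{t+1}
  \quad(\ell\text{ a basic literal}),\tag{f1}\\
\neg f^t\Leftarrow\neg\vis(f)^t\quad(f\text{ a noncore fluent}).\tag{f2}
\end{gather*}
For each loading context $(\Cf,M)$ with $\Cf=\langle K,s\rangle$ and each
$t<h$, abbreviate $e=e^t_{\Cf,M}$ and $q_Y=q^t_{\Cf,M,Y}$. With $Y,Y'$
ranging over $\Init_M(s)$, the remaining rules are
\begin{gather*}
q_Y\Leftarrow q_Y\land e,\qquad
\neg q_Y\Leftarrow\neg q_Y\land e,\qquad
\neg q_Y\Leftarrow\neg e,\tag{g1}\\
\bot\Leftarrow e\land q_Y\land q_{Y'}\quad(Y\neq Y'),\tag{g2}\\
\bot\Leftarrow e\land\textstyle\bigwedge_Y\neg q_Y,\tag{g3}\\
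\ell^{t+1}\Leftarrow q_Y\quad(\ell\in Y).\tag{g4}
\end{gather*}
\end{definition}

An interpretation $I$ \emph{decodes} at time $t$ to the configuration whose
module set is $\{M\mid\act_M^t\in I\}$ and whose state gives each present
fluent $f$ the value of $f^t$ in $I$. Thus $I\models\vis(x)^t$ iff $x$ is
present at time $t$. A formula over present fluents holds in the decoded
state iff its time-$t$ copy holds in $I$.

\subsection{The correspondence}

Given any configurations $\Cf_t=\langle K_t,s_t\rangle$ for $1\leq t\leq h$,
define the interpretation $J$ by
\begin{equation}
\label{eq:J}
\begin{gathered}
f^t\in J\iff f\in s_t,\qquad
\act_M^t\in J\iff M\in K_t,\qquad
a^t\in J\iff a=a_t,\\
q^t_{\Cf,M,Y}\in J\iff
\Cf=\Cf_t,\ \ a_t=\ld(M),\ \text{ and }\ Y=s_{t+1}|_{P_M}.
\end{gathered}
\end{equation}
It decodes to $\Cf_0,\dots,\Cf_h$. No other interpretation needs to be
considered.

\begin{lemma}
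\label{lem:candidate}
If an explanation $I$ of $\Gamma$ decodes to $\Cf_0,\dots,\Cf_h$, then $I=J$
and every $\Cf_t$ is admissible.
\end{lemma}
\begin{proof}
We have $\Gamma^I=I$. By decoding, (b), and (f2), the interpretations $I$ and
$J$ agree outside the selectors. In both, $e^t_{\Cf,M}$ holds iff $\Cf=\Cf_t$
and $a_t=\ld(M)$. If it fails, (g1) makes the selectors of this context false
at time $t$. If it holds, (g3) makes one of them true. Then $M\in K_{t+1}$ by
(e1), so (g4) forces $Y=s_{t+1}|_{P_M}$ for any true one. Hence $I=J$.

At time $t$, the rules (c) contribute $\Stat(\Cf_t)$ to the reduct, and no
other rule contributes a literal on a present defined fluent. So
$s_t^d\subseteq\Stat(\Cf_t)\subseteq s_t$, which is admissibility by
Lemma~\ref{lem:step}.
\end{proof}

\begin{theorem}[Executions and explanations]
\label{thm:main}
Let $\mathcal R$ be a finite ground RAT system, $\Cf_0$ an admissible
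configuration, and $\alpha=\langle a_0,\dots,a_{h-1}\rangle$ a sequence of its
actions. For all configurations $\Cf_1,\dots,\Cf_h$,
\[
\Cf_0\xrightarrow{a_0}\Cf_1\xrightarrow{a_1}\cdots\xrightarrow{a_{h-1}}\Cf_h
\]
iff some explanation of $\Gamma_h(\mathcal R,\Cf_0,\alpha)$ decodes to
$\Cf_0,\dots,\Cf_h$. Moreover, decoding is a bijection from the explanations
onto the executions that start at $\Cf_0$ and have labels $\alpha$.
\end{theorem}

\begin{proof}
Each side implies that all $\Cf_t$ are admissible, the first by definition
and the second by Lemma~\ref{lem:candidate}. So assume they are. By
Lemmas~\ref{lem:test} and~\ref{lem:candidate}, the second side says
$\Gamma^J=J$. The following table lists all of $\Gamma^J$.

\begin{center}
\begin{tabularx}{\linewidth}{@{}rlX@{}}
\toprule
&Rules&Contribution to $\Gamma^J$\\
\midrule
1&(a1), (a2)&the activation literals of $J$ and the set $s_0^b$, at time $0$\\
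2&(b), (f2)&the literals of $J$ on actions and on absent fluents\\
3&(c)&$\Stat(\Cf_t)$, at time $t$\\
4&(d1), (f1)&$\Dyn(\Cf_t,a_t,\Cf_{t+1})$, at time $t+1$\\
5&(d2), (e3)&$\bot$ if $a_t$ is not enabled at $\Cf_t$, and otherwise nothing\\
6&(e1), (e2)&activation literals at time $t+1$, which are exactly those of
$J$ iff $K_{t+1}=\Next_{K_t}(a_t)$\\
7&(g1), (g2)&the literals of $J$ on selectors\\
8&(g3), (g4)&$\New(\Cf_t,a_t,\Cf_{t+1})$, at time $t+1$, provided $a_t$ is
enabled\\
\bottomrule
\end{tabularx}
\end{center}

Rows 1--5 restate the rules. In row 6, a loaded module receives just the head
$\act_M^{t+1}$, and an unloaded one just $\neg\act_M^{t+1}$. Any other module
receives its literal in $J$ if its status is unchanged, and nothing if it has
changed. Row 7 holds because $J$ has at most one true selector at each time,
and the formula $e$ of that selector is true. In row 8, no body is true unless
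$a_t=\ld(M)$ for some $M$. In that case $(\Cf_t,M)$ is a loading context, and
the only one whose $e$ is true at time $t$. If $s_{t+1}|_{P_M}$ belongs to
$\Init_M(s_t)$, its selector is true and (g4) contributes this assignment. If
not, no selector is true and (g3) contributes $\bot$.

Now compare the table with $J$. The literals in rows 3, 4, and 8 concern only
fluents present at the stated time. Hence $\Gamma^J$ and $J$ always agree on
actions, absent fluents, and selectors. They also agree on the other atoms at
time $0$, since $s_0^b\cup\Stat(\Cf_0)=s_0$. What remains of $\Gamma^J=J$ is
that, for each $t<h$, the action $a_t$ is enabled (row 5),
$K_{t+1}=\Next_{K_t}(a_t)$ (row 6), and
\[
\Stat(\Cf_{t+1})\cup\Dyn(\Cf_t,a_t,\Cf_{t+1})\cup\New(\Cf_t,a_t,\Cf_{t+1})
=s_{t+1}
\]
(rows 3, 4, and 8). By Lemma~\ref{lem:step}, this says exactly that
$\Cf_t\xrightarrow{a_t}\Cf_{t+1}$ for each $t<h$.

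Finally, (a1) and (a2) make every explanation decode to $\Cf_0$ at time $0$,
and Lemma~\ref{lem:candidate} makes decoding injective on explanations. This
gives the bijection.
\end{proof}

\section{Initializers given by formulas}
\label{sec:formula}

In this section, each initializer is given by a Boolean combination $\iota_M$
of tests ``$\ell\in v$'' and ``$p\in Y$'' that is true iff $Y\in\Init_M(v)$.
Here $\ell$ is a fluent literal and $p\in P_M$.

\subsection{A translation without selectors}

The theory $\Gamma$ lists all loading contexts and can be exponentially
large. Since \eqref{eq:J} determines the selectors from the other atoms, we
can do without them. Obtain $\iota_{M,t}$ from $\iota_M$ by replacing
``$\ell\in v$'' with $(\ell\land\vis(\ell))^t$ and ``$p\in Y$'' with
$p^{t+1}$.

\begin{corollary}
\label{cor:small}
Suppose the initializers are given by formulas. Delete the selector atoms,
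and replace \textup{(g1)--(g4)} by the following rules for each module $M$ and
each $t<h$:
\[
\ell^{t+1}\Leftarrow\ell^{t+1}\land\ld(M)^t
\quad(\ell\text{ a literal over }P_M),
\qquad
\bot\Leftarrow\ld(M)^t\land\neg\iota_{M,t}.
\]
The resulting theory has size polynomial in $h$ and the size of $\mathcal R$,
and Theorem~\ref{thm:main} holds for it.
\end{corollary}
\begin{proof}
Each remaining schema has polynomially many instances of polynomial size.
Drop the selectors from $J$. Lemma~\ref{lem:candidate} keeps its proof, without
the part on selectors, because no new head is a defined literal. In the table,
row 7 disappears and row 8 changes. The new rules contribute nothing unless
$a_t=\ld(M)$ for some $M$. Then row 6 lets us assume $M\in K_{t+1}$, so they
contribute $s_{t+1}|_{P_M}$, together with $\bot$ iff this assignment is
outside $\Init_M(s_t)$. Thus the old and new rows are equal, or both contain
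$\bot$.
\end{proof}

\subsection{Reasoning tasks and their complexity}

A \emph{goal} $Q$ is a Boolean combination of tests that a module is active,
that a fluent is present, or that a fluent is present and true.

\begin{theorem}[Complexity]
\label{thm:complexity}
Let the input include a finite ground RAT system with initializers given by
formulas, and an admissible configuration $\Cf$.
\begin{enumerate}[leftmargin=*,label=(\roman*),nosep]
\item Deciding $\Cf\xrightarrow{a}\Cf'$, given $a$ and $\Cf'$, is in
$\mathsf P$.
\item Deciding whether $\Cf$ has an $a$-successor is $\mathsf{NP}$-complete.
\item Deciding whether some $a$-successor satisfies $Q$ is
$\mathsf{NP}$-complete. Deciding whether all of them do is
$\mathsf{coNP}$-complete.
\item Deciding whether a given nonempty action sequence can lead from $\Cf$
to $Q$ is $\mathsf{NP}$-complete.
\item Reachability of $Q$ in at most $b$ steps is $\mathsf{NP}$-complete for
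unary $b$. It is $\mathsf{PSPACE}$-complete for binary $b$, and also with no
bound.
\end{enumerate}
\end{theorem}
\begin{proof}
The conditions of Lemma~\ref{lem:step} can be evaluated in polynomial time,
which proves (i). For the $\mathsf{NP}$ and $\mathsf{coNP}$ upper bounds, guess
a witnessing or refuting execution. For the $\mathsf{PSPACE}$ upper bounds,
guess it one step at a time, counting steps if $b$ is given, and use
$\mathsf{NPSPACE}=\mathsf{PSPACE}$~\cite{savitch}.

For the lower bounds, take formulas $\theta,\delta_1,\dots,\delta_n$ over
$x_1,\dots,x_n$. The core declares only $\ld(M)$ and $\unld(M)$ and has no
laws. The single module $M$ has basic fluents $x_1,\dots,x_n$, an initializer
that offers the models of $\theta$, an action $\mathit{step}$, and the laws
\[
\mathsf{caused}\ x_i\ \mathsf{if}\ \top\ \mathsf{after}\
  \mathit{step}\land\delta_i,\qquad
\mathsf{caused}\ \neg x_i\ \mathsf{if}\ \top\ \mathsf{after}\
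  \mathit{step}\land\neg\delta_i .
\]
Start from $\Cf=\langle\emptyset,\emptyset\rangle$. By Lemma~\ref{lem:step},
all configurations are admissible, loading leads exactly to the models of
$\theta$, $\mathit{step}$ gives each $x_i$ the previous value of $\delta_i$,
and unloading returns to $\Cf$.

First let $\theta$ be arbitrary and $\delta_i=x_i$. Use the action $\ld(M)$,
the goal ``$M$ is active'', and $b=1$. Each $\mathsf{NP}$ task then asks
whether $\theta$ is satisfiable, which is $\mathsf{NP}$-hard~\cite{cook}. With
$Q=\bot$, the $\mathsf{coNP}$ task asks whether $\theta$ is unsatisfiable.

Next fix a deterministic one-tape machine that runs in polynomial space and
stays unchanged after halting. For a given input, use one $x_i$ for each
tape cell within the space bound and each possible content of that cell. A
content is a tape symbol, together with the control state if the head is
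there. The next content of a cell depends only on that cell and its two
neighbors, so a machine step is described by formulas $\delta_i$ of bounded
size. Let $\theta$ describe the starting contents, and let $Q$ say that some
cell carries the accepting state. Then $Q$ is reachable iff the machine
accepts. There are $2^n+1$ RAT configurations, so the binary bound $b=2^n$
does not change the answer.
\end{proof}

The statement in~\cite[Theorem~4]{ji} does not specify how $b$ is written.
Part (v) shows that its $\mathsf{NP}$ bound holds for unary $b$, and fails for
binary $b$ unless $\mathsf{NP}=\mathsf{PSPACE}$.

\section{Related work}
\label{sec:related}

\paragraph{Reconfigurable action theories.}
The language, the translation $\Gamma$, the equivalence in
Theorem~\ref{thm:main}, and Theorem~\ref{thm:complexity} apart from the binary
case are due to Ji~\cite{ji}. Ji's proof of the equivalence also compares
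reducts by means of Lemma~\ref{lem:test}. Two further observations used here
appear in that paper. That only static laws support defined literals is noted
after its definition of a transition. That the target state determines $Y$ is
noted in its proof of the bound for transition checking, but is not used in
its proof of the correspondence. Our step is to apply the second observation
to the selectors, and the first to each time point independently. Ji also
reports a smaller selector encoding for initializers that list their
assignments and ignore the state. Corollary~\ref{cor:small} covers
state-dependent initializers given by formulas.

\paragraph{Causal theories and paths.}
Lemma~\ref{lem:test} underlies the literal completion of McCain and
Turner~\cite{mt97}, and Equation~\eqref{eq:step} follows the pattern of their
earlier fixpoint condition for successor states~\cite{mt95}. Rules of the form
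$\ell\Leftarrow\ell$ are the standard way to leave a value
free~\cite{mt97,gllt}, and Corollary~\ref{cor:small} uses them for that
purpose. For a fixed vocabulary, models are matched with paths for
$\mathcal C{+}$ by Giunchiglia et al.~\cite{gllmt04}. Babb and
Lee~\cite[Theorem~2]{babblee} do so for $\mathcal{BC}{+}$, using a splitting
theorem. We use neither result.

\paragraph{Complexity of planning.}
Simulating a space-bounded machine by actions is the usual route to
$\mathsf{PSPACE}$-hardness, as in Bylander's theorem on STRIPS~\cite{bylander}.
Ji reduces from that theorem, and encodes satisfiability in a loading step for
the other lower bounds. We place both ideas in one module, where conditional
effects make the simulation short enough to give directly.

\section{Discussion and conclusion}
\label{sec:discussion}

A proof of Theorem~\ref{thm:main} has to account for each rule of the
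translation, and our table does this. The simplification lies in the argument
around that inspection. The induction along the execution, the choice of
initial assignments, and the separate converse are replaced by the explicit
interpretation \eqref{eq:J} and the single equation $\Gamma^J=J$. The same
change gives the bijection and shows why the selectors can be removed.

Our comparison is with the proofs printed in~\cite{ji}. We have not seen the
expanded versions in its supplementary material. We do not treat its
preservation and loading-order theorems, and we have not measured solver
performance on the translation of Corollary~\ref{cor:small}.

\end{document}
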